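# Equilibrium Design from Short Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium design asks whether a budget of subsidies can be spread over a concurrent mean-payoff game so that some Nash equilibrium satisfies a specification (*weak* implementation), or so that equilibria exist and all satisfy it (*strong* implementation). Gutierrez, Najib, Perelli and Wooldridge classified both problems as PSPACE-complete for LTL, and as NP-complete and $\Sigma_2^P$-complete, respectively, for GR(1). We give a short proof of this classification in their model: deterministic finite-state strategies, any number of players, and state-dependent action sets. We take the input to list transitions for the available actions only. All four upper bounds follow from two elementary lemmas, and both GR(1) lower bounds follow from one game. The proof uses no determinacy theorem, no quantitative temporal logic and no linear-programming algorithm.

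## 1 Introduction

When the components of a system pursue their own rewards, its equilibria may violate the designer's specification. Gutierrez, Najib, Perelli and Wooldridge [1] proposed to correct this by paying players extra rewards at chosen states, within a budget. Their main result, restated in the journal version [2], is the classification in Table 1.

| | LTL | GR(1) |
|---|---|---|
| Weak Implementation | PSPACE-complete (Thm. 5) | NP-complete (Thm. 8) |
| Strong Implementation | PSPACE-complete (Thm. 10) | $\Sigma_2^P$-complete (Thm. 11) |

*Table 1. The results proved here, for finite-state strategies and the encoding of Section 2. The number of players is part of the input.*

The argument in [1] has several substantial ingredients. It describes equilibria through the values and memoryless optimal strategies of zero-sum mean-payoff games. It then calls a model checker for the quantitative logic $\mathrm{LTL}^{\mathrm{Lim}}$ [5] in the LTL case, and solves three kinds of linear program in the GR(1) case. It imports NP-hardness from [4] and uses a separate construction for $\Sigma_2^P$-hardness.

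We replace these ingredients with three observations.

1. Memoryless punishments can be read off the equilibrium itself, so no zero-sum game has to be solved.
2. With $n$ players, the periodic part of an outcome can be rebuilt from at most $n+1$ short closed walks. This one fact gives both the NP and the PSPACE bounds.
3. In a game with one player per literal, paying a player to quit sets its literal to false. This gives $\Sigma_2^P$-hardness, and the case of budget zero gives NP-hardness.

We work with ultimately periodic paths throughout. This also closes a gap in [1], whose tests can accept behaviour that no finite-state equilibrium produces. Section 6 gives an example and credits the earlier ideas we use. We do not treat the optimisation and uniqueness variants of [1].

## 2 Preliminaries

**Games.** A game $G$ has players $1,\dots,n$, a finite set $\mathrm{St}$ of states, an initial state $s_0$, a labelling $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$, and weights $w_i:\mathrm{St}\to\mathbb Z$. At state $s$, player $i$ has a finite non-empty set $\mathrm{Ac}_i(s)$ of available actions. A *move* is a pair $(s,\vec a)$ with $\vec a\in\prod_i\mathrm{Ac}_i(s)$, and it leads to a state $\mathrm{tr}(s,\vec a)$. The input lists $\mathrm{tr}$ move by move, and numbers are written in binary.

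A *path* is an infinite sequence of consecutive moves starting at $s_0$. The payoff $\mathrm{pay}_i(\pi)$ is the limit inferior of the averages of $w_i$ over the prefixes of the path $\pi$. A *lasso* is an ultimately periodic path. Its payoffs are the averages over its period.

**Equilibria.** As in [1], a strategy is a deterministic finite-state machine, of any size, that reads the action profiles played and outputs an available action. Such a machine can keep track of the current state. The outcome of a strategy profile is a lasso. A profile is a *Nash equilibrium* if no player gains by replacing only its own strategy. Its outcome is then an *equilibrium outcome*.

**Specifications.** LTL formulae have their usual meaning on the labels of a path. A GR(1) formula has the form
$$(\mathbf{GF}\psi_1\wedge\dots\wedge\mathbf{GF}\psi_k)\to(\mathbf{GF}\theta_1\wedge\dots\wedge\mathbf{GF}\theta_l),$$
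where the $\psi_j$ and $\theta_j$ are propositional and $\mathbf{GF}$ means "infinitely often". We write $\text{E-Nash}(G,\varphi)$ for the statement that some equilibrium outcome of $G$ satisfies $\varphi$.

**Subsidy schemes.** A scheme $\kappa$ assigns a number $\kappa_i(s)\in\mathbb N$ to each player and state. It is *admissible* for a budget $\beta\in\mathbb N$ if $\sum_{i,s}\kappa_i(s)\le\beta$. Admissible schemes therefore have polynomially many bits. The game $(G,\kappa)$ is $G$ with weights $w_i+\kappa_i$.

**Standard facts.** Besides Savitch's theorem and Cramer's rule, we use the following.

- **(F1)** The largest average weight of a simple cycle in an integer-weighted digraph is computable in polynomial time [6].
- **(F2)** If $A$ has $n$ linearly independent rows and $A\xi=b,\ \xi\ge0$ is feasible, then some solution is supported within $n$ linearly independent columns of $A$ [7].
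- **(F3)** Every LTL formula has an equivalent nondeterministic Büchi automaton whose states have polynomially many bits, and whose initial states, accepting states and transitions are recognisable in polynomial space [8].
- **(F4)** It is PSPACE-complete to decide whether some infinite path from the initial state of a finite Kripke structure, with total transition relation, satisfies an LTL formula. If some path does, so does an ultimately periodic one [9].
- **(F5)** CNF satisfiability is NP-complete. Given a CNF formula $\Phi(x,y)$, it is $\Sigma_2^P$-complete to decide whether some assignment to the variables $x$ extends to no model of $\Phi$ [10].

## 3 From Equilibria to Short Certificates

We first describe equilibrium outcomes without reference to strategies. The states that player $i$ can reach by changing its own action in a move form the set
$$\mathrm{Dev}_i(s,\vec a)=\{\mathrm{tr}(s,(\vec a_{-i},b)) : b\in\mathrm{Ac}_i(s)\}.$$

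A *plan* consists of a non-empty set $E$ of moves and, for each player $i$, a *threat* $\tau_i$ that selects an available action profile at every state. Plans have polynomial size.

Given a plan, let $T_i$ be the graph on $\mathrm{St}$ with an edge $s\to t$ whenever $t\in\mathrm{Dev}_i(s,\tau_i(s))$. Let $z_i$ be the largest average of $w_i$ on a simple cycle of $T_i$ reachable from $\mathrm{Dev}_i(E)=\bigcup_{e\in E}\mathrm{Dev}_i(e)$. A lasso $\pi$ *fits* the plan if it uses only moves of $E$ and $\mathrm{pay}_i(\pi)\ge z_i$ for all $i$.

**Lemma 1.** *A lasso is an equilibrium outcome if and only if it fits some plan.*

*Proof.* Suppose $\pi$ fits a plan. Let the players follow $\pi$, and switch to $\tau_i$ for ever if $i$ is the first player to depart from it (the least such $i$ in case of a tie). This needs only finite memory. If $i$ alone departs, the rest of the play is a walk in $T_i$ starting in $\mathrm{Dev}_i(E)$. Its period splits into simple cycles, so $i$ receives at most $z_i\le\mathrm{pay}_i(\pi)$.

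Conversely, let $\pi$ be the outcome of an equilibrium $\vec\sigma$, and let $E$ be its set of moves. Fix $i$ and put $p=\mathrm{pay}_i(\pi)$. We construct $\tau_i$ so that $z_i\le p$.

Consider pairs $(s,q)$, where $s$ is a state and $q$ lists the internal states of the other players' machines. Let $D$ be the finite graph of those pairs that can arise when $i$ plays arbitrarily against $\vec\sigma_{-i}$. Each action of $i$ gives an edge out of $(s,q)$, to which we assign weight $w_i(s)-p$.

No cycle of $D$ has positive weight. Otherwise $i$ could go to that cycle and repeat it, using finite memory, and earn more than $p$. Hence the finite walks from $(s,q)$ have a maximum weight $H(s,q)$.

For each state $s$ occurring in $D$, choose $q_s$ to minimise $H(s,q_s)$, and call the minimum $h(s)$. Let $\tau_i(s)$ prescribe to the other players the actions they output at $q_s$. Complete $\tau_i$ arbitrarily.

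If $s$ occurs in $D$ and $s\to t$ is an edge of $T_i$, then $D$ has an edge $(s,q_s)\to(t,q')$ for some $q'$. So $t$ occurs in $D$, and
$$h(s)=H(s,q_s)\ \ge\ w_i(s)-p+H(t,q')\ \ge\ w_i(s)-p+h(t).$$
All states of $\mathrm{Dev}_i(E)$ occur in $D$, so this inequality holds on every edge of $T_i$ reachable from them. Summing it around a cycle gives $z_i\le p$. ∎

By (F1), each $z_i$ is computable from the plan in polynomial time. It is a fraction with a denominator $d_i\in\{1,\dots,|\mathrm{St}|\}$. Define $u:\mathrm{St}\to\mathbb Z^n$ by
$$u_i(s)=d_i\,(w_i(s)-z_i).$$
These integers have polynomially many bits. A lasso over $E$ fits the plan exactly when the sum of $u$ over its period is non-negative in every coordinate.

It remains to shorten the period. Take any digraph with at most $M$ vertices and vertex weights $u(v)\in\{-W,\dots,W\}^n$, where $W\ge1$. Closed walks are non-empty, and the weight $u(C)$ of a walk $C$ is the sum of $u$ over the sources of its edges.

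A *flower on a vertex set $U$* consists of closed walks $C_0,\dots,C_k$ inside $U$ and positive integers $\mu_0,\dots,\mu_k$, such that $C_0$ visits all of $U$ and
$$\sum_j\mu_j\,u(C_j)\ge0 .$$
To *unfold* a flower, traverse $C_0$ exactly $\mu_0$ times and, for each $j\ge1$, insert $\mu_j$ rounds of $C_j$ at one visit to one of its vertices. The result is a closed walk with vertex set $U$ and non-negative weight.

**Lemma 2.** *If a closed walk $C$ with vertex set $U$ has $u(C)\ge0$, then there is a flower on $U$ with $k\le n$, all $|C_j|\le M^2$, and all $\mu_j\le(nM^2W)^n$.*

*Proof.* The edges of $C$ form a strongly connected graph on $U$. Join the vertices of $U$ in a cyclic order by shortest non-empty walks in this graph. This gives a closed walk $C_0$ of length at most $M^2$.

Take $M^2$ copies of the edge multiset of $C$ and remove the edge multiset of $C_0$. In what remains, every vertex has equal in-degree and out-degree, so the remainder splits into simple cycles. Since $M^2u(C)\ge0$, the system
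$$u(C_0)+\sum_\gamma \xi_\gamma\,u(\gamma)=\rho,\qquad \xi\ge0,\quad\rho\ge0,$$
is feasible, where $\gamma$ ranges over the simple cycles inside $U$.

Its $n$ equations are independent because of the slack variables $\rho$. By (F2), it has a solution whose non-zero entries come from a non-singular $n\times n$ integer system. The coefficients and right-hand side of that system are at most $M^2W$ in absolute value. Let $\mu_0$ be the absolute value of its determinant. By Cramer's rule, $\mu_0$ and all $\mu_0\xi_\gamma$ are integers bounded by $n!\,(M^2W)^n\le(nM^2W)^n$. Take $C_0$ with multiplicity $\mu_0$, and the at most $n$ cycles having $\xi_\gamma>0$ with multiplicities $\mu_0\xi_\gamma$. ∎

The exponent depends only on $n$, so the lemma is useful even when the graph is exponentially large.

## 4 Equilibrium Design: The Weak Problem

**Definition 3 (Weak Implementation).** On input $G$, $\varphi$ and $\beta$, decide whether $\text{E-Nash}((G,\kappa),\varphi)$ holds for some admissible $\kappa$.

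Since $\kappa$ can be guessed, the upper bounds come down to E-Nash. We begin with LTL.

**Proposition 4.** *E-Nash for LTL formulae is in PSPACE.*

*Proof.* Guess a plan and compute $u$. Form the product of $E$ with the automaton for $\varphi$ from (F3). It has an edge $(s,q)\to(t,q')$ if a move of $E$ leads from $s$ to $t$ and the automaton can pass from $q$ to $q'$ on $\lambda(s)$. Give $(s,q)$ the weight $u(s)$. Call it *accepting* if $q$ is accepting, and *initial* if $s=s_0$ and $q$ is initial.

We claim that some lasso fits the plan and satisfies $\varphi$ if and only if an accepting vertex, reachable from an initial one, lies on a closed walk of non-negative weight. Such a walk, repeated after a prefix leading to it, projects to the required lasso.

Conversely, take an accepting run on such a lasso. Some automaton state occurs at the start of infinitely many repetitions of the period. Two of these occurrences have an accepting state between them. The segment between them is a closed walk whose weight is a positive multiple of the weight of the period. This proves the claim.

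By Lemma 2 and unfolding, the closed walk can be taken to have length at most
$$L=(n+1)M^2(nM^2W)^n,$$
where $M$ bounds the number of product vertices and $W\ge1$ bounds the absolute values of the entries of $u$. The numbers $M$, $W$ and $L$ have polynomially many bits.

Now guess, edge by edge, a walk from an initial vertex to an accepting vertex $v$, and then between $1$ and $L$ further steps. Accept if these further steps return to $v$ with non-negative total weight. Besides the plan and $u$, we store only $v$, the current vertex, a step counter and $n$ running sums. This takes polynomial space, so Lemma 1 and Savitch's theorem complete the proof. ∎

**Theorem 5.** *For LTL, Weak Implementation is PSPACE-complete.*

*Proof.* For membership, try each admissible $\kappa$ and apply Proposition 4.

For hardness, view a Kripke structure as a game in which a single player chooses the edges. Set all weights and the budget to zero. Every lasso is then an equilibrium outcome, so the question becomes that of (F4). ∎

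**The GR(1) case.** Here no automaton is needed, and the flower itself is small enough to guess.

**Proposition 6.** *E-Nash is in NP for Boolean combinations of formulae $\mathbf{GF}\psi$ with $\psi$ propositional. These include GR(1) formulae and their negations.*

*Proof.* Guess a plan and compute $u$. In the graph that $E$ induces on $\mathrm{St}$, guess a set $U$ and a flower on $U$ within the bounds of Lemma 2. Check the flower conditions and that $U$ is reachable from $s_0$. Check that $\varphi$ is true when each $\mathbf{GF}\psi$ is read as "some state of $U$ satisfies $\psi$". All this takes polynomial time.

If the checks succeed, unfolding gives a lasso that fits the plan and visits exactly the states of $U$ infinitely often. It satisfies $\varphi$ and is an equilibrium outcome by Lemma 1. Conversely, for an equilibrium outcome satisfying $\varphi$, Lemma 1 supplies the plan, and Lemma 2 applied to the period supplies the flower. ∎

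We next build the game used for both GR(1) lower bounds. Let $\Phi(x,y)=K_1\wedge\dots\wedge K_r$ have $r\ge1$ non-empty clauses, where $x=(x_1,\dots,x_m)$ and $m\ge0$. The budget is $\beta=m$, and the game $G_\Phi$ is as follows.

- **Players.** There is a *guide*, and one player for each of the two literals of every variable.
- **States.** There are an initial state $s_0$, a state $\mathit{sink}$, a state $(j,\ell)$ for each literal $\ell$ of $K_j$, and a state $[\ell]$ for each $x$-literal $\ell$. Player $\ell$ is the *guard* of $(j,\ell)$ and $[\ell]$. The proposition $\mathit{sink}$ holds only at $\mathit{sink}$.
- **Edges.** From $s_0$ there are edges to all $(1,\ell)$ and all $[x_i]$. From $(j,\ell)$ there are edges to all $(j+1,\ell')$, reading $r+1$ as $1$. Each pair $[x_i],[\neg x_i]$ forms a two-cycle, and $\mathit{sink}$ has a loop.
- **Actions.** The guide chooses an outgoing edge. At the same time the guard, if there is one, either *continues* along that edge or *quits*, which sends the play to $\mathit{sink}$. Everyone else has a single action.
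- **Weights.** The guide has weight $-m$ at $\mathit{sink}$. Player $\ell$ has weight $-1$ at all states $(j,\neg\ell)$. All other weights are $0$.

At most two players have a choice at any state, so $G_\Phi$ has polynomial size.

A scheme *pays* a player if it gives that player a positive subsidy somewhere. For an assignment $\alpha$ to $x$, let $\kappa^\alpha$ give one unit at $\mathit{sink}$ to each $x$-literal that is false under $\alpha$, and nothing else. This scheme is admissible.

**Lemma 7.** *Let $\kappa$ be admissible and let $\alpha$ be an assignment to $x$.*

*(a) A lasso $\pi$ avoiding $\mathit{sink}$ is an equilibrium outcome of $(G_\Phi,\kappa)$ if and only if, in that game, $\mathrm{pay}_\ell(\pi)\ge\kappa_\ell(\mathit{sink})$ for every guard $\ell$ of a state on $\pi$.*

*(b) If $\alpha$ extends to a model of $\Phi$, and $\kappa$ pays only $x$-literals false under $\alpha$, then some equilibrium outcome of $(G_\Phi,\kappa)$ avoids $\mathit{sink}$.*

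*(c) If some equilibrium outcome of $(G_\Phi,\kappa^\alpha)$ avoids $\mathit{sink}$, then $\alpha$ extends to a model of $\Phi$.*

*Proof.* (a) The condition is necessary because each such guard can quit. For sufficiency, let everyone follow $\pi$, and let all guards quit after any departure from it. A literal player can depart only by quitting, which does not help it. If the guide departs, the next guard quits. The guide then receives at most $-m+\beta=0$, whereas $\pi$ gives it at least $0$.

(b) Choose from each clause a literal that is true in the model, and cycle through the corresponding states. Each guard on this lasso is unpaid, and no state of its negation is visited. Both sides of the inequality in (a) are therefore $0$.

(c) Let $\pi$ be the outcome. Under $\kappa^\alpha$, no weight outside $\mathit{sink}$ is positive. So (a) forces $\mathrm{pay}_\ell(\pi)=\kappa^\alpha_\ell(\mathit{sink})=0$ for every guard $\ell$ on $\pi$. In particular, no such guard is an $x$-literal false under $\alpha$. This excludes the two-cycles on $[x_i],[\neg x_i]$, so the period of $\pi$ passes through every clause. The guards on the period include no pair $\ell,\neg\ell$, since that would make $\mathrm{pay}_\ell(\pi)$ negative. Hence some extension of $\alpha$ makes all of them true, and it satisfies $\Phi$. ∎

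**Theorem 8.** *For GR(1), with the number of players part of the input, Weak Implementation is NP-complete.*

*Proof.* For membership, guess $\kappa$ and apply Proposition 6.

For hardness, take $G_\Phi$ with $m=0$ and the specification $\mathbf{GF}\top\to\mathbf{GF}\neg\mathit{sink}$. The only admissible scheme is zero, which is $\kappa^\alpha$ for the empty assignment $\alpha$. By Lemma 7(b) and (c), the instance is positive exactly when $\Phi$ is satisfiable. ∎

## 5 Equilibrium Design: The Strong Problem

**Definition 9 (Strong Implementation).** On input $G$, $\varphi$ and $\beta$, decide whether there is an admissible $\kappa$ such that $(G,\kappa)$ has an equilibrium and all its equilibrium outcomes satisfy $\varphi$.

Equivalently, we ask for an admissible $\kappa$ with
$$\text{E-Nash}((G,\kappa),\varphi)\ \wedge\ \neg\,\text{E-Nash}((G,\kappa),\neg\varphi).\tag{1}$$

**Theorem 10.** *For LTL, Strong Implementation is PSPACE-complete.*

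*Proof.* For membership, try each admissible $\kappa$ and test (1) with Proposition 4.

For hardness, use the game from Theorem 5. There, $\neg\varphi$ is strongly implementable exactly when no lasso satisfies $\varphi$. The claim follows from (F4), since PSPACE is closed under complement. ∎

**The GR(1) case.** We return to $G_\Phi$, whose two-cycles force the budget to be spent on a truth assignment.

**Theorem 11.** *For GR(1), with the number of players part of the input, Strong Implementation is $\Sigma_2^P$-complete.*

*Proof.* For membership, guess $\kappa$. By Proposition 6, two NP queries decide (1).

For hardness, take $G_\Phi$ with budget $m$ and the specification $\mathbf{GF}\top\to\mathbf{GF}\,\mathit{sink}$. By (F5), it suffices to show that this instance is positive if and only if some assignment to $x$ extends to no model of $\Phi$.

Suppose $\alpha$ extends to no model. By Lemma 7(c), every equilibrium outcome of $(G_\Phi,\kappa^\alpha)$ ends in $\mathit{sink}$. Moreover, any profile in which all guards always quit is an equilibrium: each literal player has its largest weight at $\mathit{sink}$, and the guide cannot avoid $\mathit{sink}$. So $\kappa^\alpha$ is a solution.

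Conversely, let $\kappa$ be any solution. It pays $x_i$ or $\neg x_i$ for each $i$, since otherwise the lasso $s_0([x_i][\neg x_i])^\omega$ would be an equilibrium outcome by Lemma 7(a). Subsidies are integers and the budget is $m$, so $\kappa$ pays exactly one literal of each of these pairs and nobody else. Let $\alpha$ make the paid literals false. By Lemma 7(b), $\alpha$ extends to no model of $\Phi$. ∎

## 6 Conclusions & Related Work

The classification in Table 1 is due to [1]. Our contribution is the proof, which adapts several existing ideas.

**Threats vs. punishment values.** Ummels and Wojtczak [4] characterise equilibrium outcomes by comparing payoffs with what a punished deviator can secure. The papers [1, 2, 3] follow this approach and use optimal punishments. Lemma 1 is a variant that asks only for adequate punishments, which the equilibrium already contains. Selecting the memory state of least potential is a familiar device from energy games, and $h$ plays the role of a progress measure [11].

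**Flowers vs. linear programs and quantitative logic.** Lemma 2 adapts Rackoff's technique for vector addition systems [12]: keep a short skeleton, split the rest into simple cycles, and take a small solution of a system with few rows. Linear programs for closed walks go back to Kosaraju and Sullivan [13], and are applied to strict finite-state equilibria in [14]. The E-Nash bounds for LTL and GR(1) are stated in [3], and $\omega$-regular specifications are studied in [15].

A flower is finite and connected by construction. Both properties matter, as is known from multi-mean-payoff games [16]. Consider a single player on the graph $a\leftrightarrow c\leftrightarrow b$, with loops at $a$ and $b$. Let $w(a)=w(b)=0$ and $w(c)=-1$, and take $\beta=0$ and $\varphi=\mathbf{GF}a\wedge\mathbf{GF}b$. The player can secure $0$, while every lasso satisfying $\varphi$ has negative payoff. So no finite-state equilibrium satisfies $\varphi$.

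Yet both tests in [1] accept this instance. A path that crosses $c$ ever more rarely satisfies the $\mathrm{LTL}^{\mathrm{Lim}}$ query, and one unit of flow on each loop solves the linear program. Our proof shows that the stated complexity bounds hold nonetheless.

**One reduction vs. two.** The cycle of clauses with an option to quit is adapted from the satisfiability reduction in [4]. Forcing a budget to select one literal per variable is a standard step for interdiction problems; compare the cheat-detection gadget of Grüne and Wulf [17].

Like the reduction in [4], ours uses many players, most of whom have a single action at any given state. The $\Sigma_2^P$ reduction in [1] is written for two players. However, it lets a subsidy to one variable rewrite the weights of all its occurrences, with negated occurrences moving in the opposite direction, which a subsidy scheme as defined cannot do. The theorems of [1] do not bound the number of players, and we claim no GR(1) lower bound when that number is fixed.
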